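# Sharp Length-Free Bounds for Robust Generalization in Learning Regular Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that has learned a rule should keep applying it when its inputs are drawn differently. Dan, Bastani and Roth (2022) formalized this requirement for regular languages. They proved that a model trained on the states of the automaton loses at most $2T^2\epsilon$ on strings of length $T$ when the emission probabilities move by $\epsilon$. Coupling reduces this penalty to $T\epsilon/2$, which still says nothing about long strings. We show that, for every shift that preserves the supports, the penalty can be removed altogether. The test loss is at most $\Gamma$ times the training loss on transitions, plus a constant times the $1/\Gamma$-th power of the training loss on final states. Here $\Gamma$ measures the shift multiplicatively, and the constant depends only on the number of states. No mixing assumption is needed. Both the factor and the exponent are optimal, and the minimax test loss from $k$ strings has order $k^{-1/\Gamma}$. We also separate the two training strategies. On one family of languages, $O(\log T\log\log T)$ strings suffice with state supervision, whereas every end-to-end learner needs $e^{\Omega(T)}$.

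## 1 Introduction

Sequence models are often tested on inputs unlike those they were trained on. Even a slight change in how each symbol is generated accumulates along a string, until the training and test distributions barely overlap. The usual theory of covariate shift then gives no guarantee.

Dan et al. (2022) proposed regular languages as a setting in which to study this problem. Strings of length $T$ are generated by a random walk on a deterministic finite automaton (DFA), and the emission probabilities change from $P$ in training to $Q$ at test time. An *end-to-end* learner sees only strings and labels. A *compositional* learner also sees the states, and builds its classifier $\hat f$ from a transition predictor $\hat g$ and an acceptance predictor $\hat h$. Their main result (their Theorem 4.6) is

$$L_Q(\hat f)\le \sum_{t=1}^T L_{P_t}(\hat g)+L_{P_{T+1}}(\hat h)+2T^2\epsilon, \tag{1}$$

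where $\epsilon$ is the largest $\ell_1$ change in an emission distribution. Their penalty for end-to-end learning is exponential in $T$.

A standard coupling argument reduces both penalties to $T\epsilon/2$. This leaves two problems. The bound is vacuous once $T\ge 2/\epsilon$, however small the training loss is. It also no longer distinguishes the two strategies.

We address both problems. If $P$ and $Q$ allow the same symbols at each state, we prove that

$$L_Q(\hat f)\le \Gamma\sum_{t=1}^T L_{P_t}(\hat g)+C\,L_{P_{T+1}}(\hat h)^{1/\Gamma}. \tag{2}$$

The number $\Gamma$ is a product of odds ratios, one for each state, and $C$ depends only on the number of states. Neither depends on $T$, on a mixing time, or on how small the probabilities are. The shift may be arbitrarily large. Our full statement (Theorem 4.5) needs no support assumption and contains both (1) and (2).

The second term of (2) is the difficult one. It concerns the state of a Markov chain at one exact time, where the chain may be reducible, nearly periodic, or far from equilibrium. We prove a comparison inequality for such probabilities that is uniform in time and has the best possible exponent.

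**Contributions.** After fixing the setting (Section 3), we prove the comparison inequality and derive length-free bounds for both strategies (Section 4). We then show that the factor $\Gamma$ and the exponent $1/\Gamma$ are optimal, and obtain the minimax rate under state supervision (Section 5.1). Finally, we prove two separations (Section 5.2). For an $m$-state classifier evaluated end-to-end, $\Gamma$ must be replaced by at least $\Gamma^{m-1}$. Moreover, there are tasks on which every end-to-end learner needs a sample doubly exponential in the number of states, while a nearly linear sample suffices with state supervision.

## 2 Related Work

**Intermediate supervision.** The closest work is Dan et al. (2022), whose model we use. Joshi et al. (2025), Hanneke et al. (2026) and Li (2026) study learning from intermediate traces when training and test inputs have the same distribution. Liang et al. (2026) allow the step distributions to shift, at the price of a sum of $T$ discrepancies, as in (1). Henry et al. (2026) prove length generalization for fixed-precision transformers through partially ordered automata. They observe an output at every position and change the length, whereas we allow arbitrary automata and change the source of the symbols.

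**Covariate shift.** The penalty $T\epsilon/2$ is a form of the simulation lemma (Kearns and Singh, 2002); see Lobel and Parr (2024) for its tight version. Hanneke and Kpotufe (2019) call $\gamma$ a *transfer exponent* if an inequality $L_Q\le C L_P^{1/\gamma}$ holds over a hypothesis class. Kalavasis et al. (2024) prove transfer inequalities for low-degree polynomials without bounded density ratios. We find a transfer exponent for automata that is valid at all lengths.

**Perturbation of Markov chains.** Stationary distributions, exit distributions and mean hitting times are stable under multiplicative changes of the transition probabilities (Freidlin and Wentzell, 1984; O'Cinneide, 1993; Solan and Vieille, 2003). Our Lemma 4.2 is a finite-horizon form of this principle. As in Betz and Le Roux (2016), we change one row of the matrix at a time. Those results do not cover the distribution at a fixed time, for which a length-free linear bound is false (Theorem 5.1). Additive bounds for long horizons are available under mixing assumptions (Johndrow and Mattingly, 2017). We know of no earlier inequality of the form of Theorem 4.3. Its proof uses a time-inhomogeneous version of the lower bounds for renewal sequences due to Bloomfield (1971).

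## 3 Learning Regular Languages

Let $M=(S,\Sigma,\delta,s_0,F)$ be a DFA with $n=|S|\ge2$ states, and let $f^*$ be the indicator of its language. A string $x=\sigma_1\ldots\sigma_T$ visits the states $s_1=s_0$ and $s_{t+1}=\delta(s_t,\sigma_t)$. It *uses* the edges $(s_t,\sigma_t)$ for $t\le T$, and it *ends* in $s_{T+1}$.

An *edge Markov chain* $P$ on $M$ assigns a distribution $P(\cdot\mid s)$ over $\Sigma$ to each state, and gives $x$ the probability $\prod_t P(\sigma_t\mid s_t)$. We write $P_t$ for the law of $s_t$, or of $(s_t,\sigma_t)$. As in the theorems of Dan et al., there is one training chain $P$, one test chain $Q$, and a fixed length $T\ge1$. The loss of a classifier is $L_P(\hat f)=\mathbb P_{x\sim P}[\hat f(x)\ne f^*(x)]$.

A compositional classifier is given by $\hat g:S\times\Sigma\to S$ and $\hat h:S\to\{0,1\}$. It runs $\hat g$ from $s_0$ and applies $\hat h$ to the result. Its component losses are

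$$L_{P_t}(\hat g)=\mathbb P_{x\sim P}[\hat g(s_t,\sigma_t)\ne s_{t+1}],\qquad L_{P_{T+1}}(\hat h)=\mathbb P_{x\sim P}[\hat h(s_{T+1})\ne \mathbf 1(s_{T+1}\in F)].$$

An end-to-end learner receives $k$ independent strings from $P$ with their labels. A learner with state supervision also receives their state sequences.

## 4 Theoretical Analysis

We first compare the two chains, and then apply the comparison to each learning strategy.

### 4.1 Background on Covariate Shift

Let $\epsilon(P,Q)=\max_s\sum_\sigma|P(\sigma\mid s)-Q(\sigma\mid s)|$. The following bound is standard.

**Lemma 4.1.** *Every set $X$ of strings of length $T$ satisfies $Q(X)\le P(X)+T\epsilon(P,Q)/2$.*

Appendix A.1 recalls the argument. Without further assumptions, little more can be said. Suppose that the start state loops forever under $P$, but moves to an unseen absorbing state with probability $\epsilon/2$ per step under $Q$. Then a classifier with zero training loss can have test loss $1-(1-\epsilon/2)^T$.

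This example changes the support. When $P(\cdot\mid s)$ and $Q(\cdot\mid s)$ have the same support, we define

$$\alpha_s=\min_\sigma\frac{Q(\sigma\mid s)}{P(\sigma\mid s)},\qquad \beta_s=\max_\sigma\frac{Q(\sigma\mid s)}{P(\sigma\mid s)},\qquad \kappa_s=\frac{\beta_s}{\alpha_s},$$

with $\sigma$ ranging over that support. Thus $\log\kappa_s$ is Hilbert's projective distance, and it is symmetric in $P$ and $Q$. We call the chains *compatible* if their supports agree at every state. In that case we put

$$\Gamma(P,Q)=\prod_{s\in S}\kappa_s,\qquad J(P,Q)=|\{s:\kappa_s>1\}|\le n.$$

For example, if all nonzero emission probabilities of two compatible chains are at least $p$, then $\Gamma\le e^{n\epsilon/p}$. Note that $\Gamma$ does not involve $T$, although $Q(x)/P(x)$ can be exponential in $T$.

### 4.2 Comparing Edge Markov Chains

Let $P$ and $Q$ be compatible, with $\Gamma=\Gamma(P,Q)$ and $J=J(P,Q)$. We begin with the probability of using given edges.

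**Lemma 4.2.** *For every $E\subseteq S\times\Sigma$ and every $T$,*

$$Q(x\text{ uses an edge of }E)\le\Gamma\, P(x\text{ uses an edge of }E).$$

The proof is in Appendix A.4. Our main technical result concerns the state in which the string ends. Let $D_n=(13n)^{2n}$.

**Theorem 4.3.** *For every $A\subseteq S$ and every $T$,*

$$Q_{T+1}(A)\le D_n^{\,J}\,P_{T+1}(A)^{1/\Gamma}.$$

The proof, in Appendix A.5, changes one state at a time and sorts the strings by the set $U$ of states they visit. The probability of remaining in $U$ decays exponentially, and the change multiplies the decay rate by at most $\kappa_s$. This is the source of the exponent.

After compensating for the decay, we delete a loop to pass from time $T$ to an average over earlier times. These averages can be compared for $P$ and $Q$. We then insert a loop to return to time $T$. To make the insertion possible, we preserve lengths modulo a suitable $d\le n$ throughout.

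### 4.3 End-to-End Learning of DFAs

To cover every pair $P,Q$, we state the bounds through an intermediate chain $R$. The move from $P$ to $R$ is measured multiplicatively, and the rest is measured additively.

**Theorem 4.4.** *Let $P,Q,R$ be edge Markov chains on $M$, with $R$ compatible with $P$, and let $\Gamma=\Gamma(P,R)$ and $J=J(P,R)$. If $\hat f$ is computed by a DFA with $m$ states, then*

$$L_Q(\hat f)\le D_{nm}^{\,Jm}\,L_P(\hat f)^{1/\Gamma^m}+\tfrac12T\epsilon(R,Q).$$

See Appendix A.6. When $P$ and $Q$ are compatible, the choice $R=Q$ removes all dependence on $T$.

### 4.4 Compositional Learning of DFAs

With state supervision, $\Gamma^m$ improves to $\Gamma$, and errors on transitions transfer linearly.

**Theorem 4.5.** *Let $P,Q,R,\Gamma,J$ be as in Theorem 4.4. Every compositional classifier satisfies*

$$L_Q(\hat f)\le\Gamma\sum_{t=1}^TL_{P_t}(\hat g)+D_n^{\,J}\,L_{P_{T+1}}(\hat h)^{1/\Gamma}+\tfrac12T\epsilon(R,Q).$$

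This is also proved in Appendix A.6. Taking $R=P$ gives $\Gamma=1$ and $J=0$, and hence (1) with $T\epsilon/2$ in place of $2T^2\epsilon$. Taking $R=Q$, when the chains are compatible, gives (2).

The sample complexity is length-free as well. The *tabular learner* records each transition it sees, and the label of each state in which a training string ends. It fills in the other entries of $\hat g$ and $\hat h$ arbitrarily.

**Corollary 4.6.** *Let $P$ and $Q$ be compatible, with $\Gamma=\Gamma(P,Q)$ and $J=J(P,Q)$. Given $k$ strings of any length $T$, the tabular learner satisfies*

$$\mathbb E\,L_Q(\hat f)\le\frac{\Gamma n|\Sigma|}{k}+nD_n^{\,J}\,k^{-1/\Gamma}.$$

*If $F$ is known in advance, the second term can be omitted.*

The proof completes Appendix A.6.

## 5 Lower Bounds

We now show that the dependence on the shift cannot be improved, and that state supervision gives a real advantage.

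### 5.1 Optimality of the Compositional Bound

**Theorem 5.1.** *Fix $n\ge2$ and any $\kappa_1,\ldots,\kappa_{n-1}\ge1$, with product $\Gamma$. Among binary $n$-state DFAs with compatible chains whose ratios are $\kappa_1,\ldots,\kappa_{n-1},1$, the following hold.*

*(a) For each $\ell\in(0,1)$, there is a sequence of instances with $\hat g=\delta$ along which $L_{P_{T+1}}(\hat h)\to\ell$ and $L_Q(\hat f)\to\ell^{1/\Gamma}$.*

*(b) There is a sequence of instances with $\hat h$ exact along which $L_Q(\hat f)/\sum_tL_{P_t}(\hat g)\to\Gamma$.*

*(c) For each $k\ge2$ and each learner given $k$ strings with state supervision, some instance has $\mathbb E\,L_Q(\hat f)\ge k^{-1/\Gamma}/9$.*

The construction is in Appendix A.7. By part (c) and Corollary 4.6, for fixed $n$, $\Gamma$ and $|\Sigma|\ge2$, the minimax test loss over all lengths is $\Theta(k^{-1/\Gamma})$. The same appendix shows that the constant in Theorem 4.3 must be at least exponential in $n$, even when $J=1$.

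### 5.2 End-to-End vs. Compositional Learning

The larger exponent in Theorem 4.4 is necessary, up to replacing $m$ by $m-1$.

**Theorem 5.2.** *Fix $n,m\ge2$, $\ell\in(0,1)$, and any $\kappa_1,\ldots,\kappa_n\ge1$, with product $\Gamma$. There are an $n$-state target and an $m$-state classifier $\hat f$ over three symbols, and a sequence of lengths and compatible chains with these ratios, such that*

$$L_P(\hat f)\to\ell\qquad\text{and}\qquad L_Q(\hat f)\to\ell^{1/\Gamma^{m-1}}.$$

Appendix A.8 contains the proof. Suppose that every ratio equals $\kappa$ and the classifier has as many states as the target. Then the transfer exponent is at most $\kappa^n$ for the compositional losses, and can be $\kappa^{n(n-1)}$ for the end-to-end loss.

That theorem concerns a particular classifier. The next one applies to every end-to-end learner, whatever its hypothesis class or running time.

**Theorem 5.3.** *Fix $\epsilon\in(0,1/2]$, let $T$ be sufficiently large, and let $n=2\lceil\epsilon^{-1}\log T\rceil$. There are two $n$-state DFAs over four symbols, and two i.i.d. sources $P,Q$ with $\epsilon(P,Q)=\epsilon$ and all symbol probabilities at least $1/8$, with the following properties.*

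*(a) For either target, the tabular learner recovers the DFA exactly with probability at least $1-5n\exp(-k\epsilon/(384n))$.*

*(b) If $k\le\frac1{10}e^{\epsilon^2T/32}$, every end-to-end learner has $\mathbb E\,L_Q(\hat f)\ge0.4$ for one of the targets. This holds even if the learner knows $P$, $Q$ and both DFAs.*

The languages, given in Appendix A.9, are versions of parity with a reset. For fixed $\epsilon$, the two sample sizes are $O(n\log n)$ and $\exp(\exp(\Omega(n)))$.

## 6 Conclusion

For finite automata, a support-preserving shift changes the rate at which test loss vanishes, but imposes no penalty that grows with the length. We have determined this rate under state supervision, and shown that end-to-end learning can be far less robust.

Some gaps remain. Our constants are large, so (2) is informative only when the training loss is very small. The best constant in Theorem 4.3 lies between $e^{\Omega(n)}$ and $n^{O(n^2)}$. The worst transfer exponent for $m$-state classifiers lies between $\Gamma^{m-1}$ and $\Gamma^m$. We have not determined the minimax rate of the best end-to-end learner.

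## References

- Betz, V. and Le Roux, S. Multi-scale metastable dynamics and the asymptotic stationary distribution of perturbed Markov chains. *Stochastic Process. Appl.*, 2016. arXiv:1412.6979.
- Bloomfield, P. Lower bounds for renewal sequences and $p$-functions. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 19:271–273, 1971.
- Dan, S., Bastani, O., and Roth, D. Understanding robust generalization in learning regular languages. *ICML*, 2022. arXiv:2202.09717.
- Freidlin, M. and Wentzell, A. *Random Perturbations of Dynamical Systems*. Springer, 1984.
- Hanneke, S. and Kpotufe, S. On the value of target data in transfer learning. *NeurIPS*, 2019. arXiv:2002.04747.
- Hanneke, S., Mehalel, I., and Moran, S. Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.
- Henry, M., Rizvi-Martel, M., and Hahn, M. Quantitative generalization bounds for multi-layer transformers: A few long strings can beat many short ones. arXiv:2610.35715, 2026.
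- Johndrow, J. and Mattingly, J. Coupling and decoupling to bound an approximating Markov chain. arXiv:1706.02040, 2017.
- Joshi, N. et al. A theory of learning with autoregressive chain of thought. *COLT*, 2025.
- Kalavasis, A., Zadik, I., and Zampetakis, M. Transfer learning beyond bounded density ratios. arXiv:2403.11963, 2024.
- Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.
- Li, Z. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.
- Liang, N.-J., Yuan, X.-T., and Zhou, P. Understanding the out-of-distribution generalization of chain-of-thought reasoning in LLMs. arXiv:2611.06438, 2026.
- Lobel, S. and Parr, R. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
- O'Cinneide, C. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 65, 1993.
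- Olson, J. A combinatorial problem on finite abelian groups, II. *J. Number Theory*, 1, 1969.
- Solan, E. and Vieille, N. Perturbed Markov chains. *J. Appl. Probab.*, 40, 2003. arXiv:math/0306248.

## A Proofs

We write $\mathbf P(u,v)=\sum_{\sigma:\delta(u,\sigma)=v}P(\sigma\mid u)$ for the transition matrix, and $\mathbf P_U$ for its principal submatrix on $U\subseteq S$. The spectral radius is denoted by $\rho(\cdot)$. A set in place of a column index means a sum over those columns.

### A.1 Proof of Lemma 4.1

Generate a string from each chain, coupling the next symbols maximally for as long as the prefixes agree. Equal prefixes lead to equal states, so each step produces the first disagreement with probability at most $\epsilon(P,Q)/2$. A union bound over the $T$ steps finishes the proof. ∎

### A.2 Auxiliary Lemmas

The first lemma is the time-inhomogeneous bound of Bloomfield's type mentioned in Section 2.

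**Lemma A.1.** *Let $Y_0,\ldots,Y_N$ be a finite Markov chain whose transition matrices $K_1,\ldots,K_N$ all preserve a probability vector $\pi$. Suppose that $\pi(z)>0$ and $K_j(z,z)\ge\theta>0$ for all $j$. Then*

$$\mathbb P[Y_N=z\mid Y_0=z]\ge(\theta/e)^{1/\pi(z)-1}.$$

*Proof.* For $0\le j<N$, let $b_j$ be the probability that the chain, started at $z$ at time $j$, avoids $z$ at times $j+1,\ldots,N$. Then $b_j\le1-\theta$. If $Y_0\sim\pi$, the last visit to $z$ occurs at time $j$ with probability $\pi(z)b_j$. These events are disjoint from one another and from $\{Y_N=z\}$, so $\sum_jb_j\le1/\pi(z)-1$.

Let $u_j$ be the probability that $Y_N=z$ for the chain started at $z$ at time $j$. Conditioning on the first return gives $u_j\ge(1-b_j)\min_{i>j}u_i$. Since $u_N=1$, backward induction gives $u_j\ge\prod_{i=j}^{N-1}(1-b_i)$.

Finally, for $y=1-b_j\in[\theta,1]$, the inequality $-y\log y\le1-y$ gives

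$$-\log y=-(1-y)\log y-y\log y\le b_j\bigl(\log(1/\theta)+1\bigr).$$

Sum this over $j$. ∎

The second lemma supplies a state at which loops of any length divisible by $d$ can be inserted.

**Lemma A.2.** *Let $B$ be a nonnegative matrix of order at most $n$, with $\rho=\rho(B)>0$. There are an index $z$ and an integer $1\le d\le n$ such that*

$$B^r(z,z)\ge(en^2)^{-(n-1)}\rho^r\quad\text{for every multiple } r\ge0 \text{ of } d.$$

*Proof.* Passing to an irreducible principal submatrix with the same spectral radius can only decrease the entries of the powers. We may therefore assume that $B$ is irreducible. Let $h>0$ be its Perron vector. The matrix $K(u,v)=B(u,v)h(v)/(\rho h(u))$ is stochastic and irreducible, and $K^r(z,z)=\rho^{-r}B^r(z,z)$.

Choose $z$ with stationary mass at least $1/n$. By Kac's formula, the return time $X$ to $z$ satisfies

$$n\ge\mathbb EX\ge1+n\,\mathbb P[X>n].$$

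Hence $\mathbb P[X\le n]\ge1/n$, and some $d\le n$ has $K^d(z,z)\ge n^{-2}$. Apply Lemma A.1 with every transition matrix equal to $K^d$. ∎

The third lemma bounds one term of a sequence by its average, by deleting a loop.

**Lemma A.3.** *If $B$ is a nonnegative matrix of order $N$ with $\rho(B)\le1$, then*

$$B^T(u,v)\le\frac{2N}{T+1}\sum_{t=0}^TB^t(u,v).$$

*Proof.* We have $B^r(w,w)\le\rho(B^r)\le1$ for all $r$ and $w$. By Cauchy–Schwarz, every walk $w_0,\ldots,w_T$ has at least $(T+1)^2/(2N)$ pairs $i\le j$ with $w_i=w_j$. Summing over weighted walks from $u$ to $v$ gives

$$
\begin{aligned}
\frac{(T+1)^2}{2N}B^T(u,v)&\le\sum_{0\le i\le j\le T}\sum_wB^i(u,w)B^{j-i}(w,w)B^{T-j}(w,v)\\
&\le\sum_{0\le i\le j\le T}B^{T-(j-i)}(u,v)\le(T+1)\sum_{t=0}^TB^t(u,v).\qquad∎
\end{aligned}
$$

### A.3 Changing One State

Consider formal power series $f=\sum f_t\zeta^t$ and $g=\sum g_t\zeta^t$ with nonnegative coefficients. For an integer $d\ge1$, write $f\preceq_dg$ if

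$$\sum_{\substack{t\le T\\ t\equiv T\ (\mathrm{mod}\ d)}}f_t\ \le\sum_{\substack{t\le T\\ t\equiv T\ (\mathrm{mod}\ d)}}g_t\qquad\text{for every }T\ge0.$$

Equivalently, $f/(1-\zeta^d)\le g/(1-\zeta^d)$ coefficientwise. The relation is therefore transitive, is implied by coefficientwise inequality, and is preserved by sums and products.

**Lemma A.4.** *Let $p,q$ be probability distributions on $\{1,2,\ldots\}\cup\{\infty\}$ with $\alpha p\le q\le\beta p$, where $\alpha>0$. Let $\kappa=\beta/\alpha$ and $\mu\ge0$, and put*

$$\tilde q=\sum_{t<\infty}q_te^{\mu t}\zeta^t,\qquad\tilde p=\sum_{t<\infty}p_te^{\kappa\mu t}\zeta^t.$$

*Then, for every $d\ge1$,*

$$\frac1{1-\tilde q}\preceq_d\frac{(e\kappa)^{d-1}}{\alpha}\cdot\frac1{1-\tilde p}.$$

*Proof.* For finite $t$, write $q_te^{\mu t}=c_t+r_t$, where

$$r_t=q_t-\alpha p_t\ge0,\qquad c_t=\alpha p_t+q_t(e^{\mu t}-1)\ge0.$$

These numbers satisfy

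$$\sum_{t<\infty}r_t\le1-\alpha,\qquad r_t\le\Bigl(1-\frac1\kappa\Bigr)(c_t+r_t),\qquad \frac{c_t}{\alpha}\le p_te^{\kappa\mu t}. \tag{3}$$

The first inequality uses $q_\infty\ge\alpha p_\infty$. The second uses $\alpha p_t\ge q_t/\kappa$. The third uses $q_t/\alpha\le\kappa p_t$ and Bernoulli's inequality $1+\kappa(y-1)\le y^\kappa$.

Fix $T$. Call a finite sequence of positive integers *admissible* if its sum is at most $T$ and is congruent to $T$ modulo $d$. We must bound

$$Z=\sum_{(t_i)\text{ admissible}}\ \prod_i(c_{t_i}+r_{t_i}).$$

Expand each product, and call term $i$ *marked* if the factor $r_{t_i}$ is chosen. For a fixed sequence of positive weight, the normalized expansion marks the terms independently, each with probability at most $1-1/\kappa$.

The partial sums of the marked terms form a Markov chain on $\mathbb Z_d$. Each step preserves the uniform distribution and stays in place with probability at least $1/\kappa$. By Lemma A.1, the marked terms sum to zero modulo $d$ with probability at least $(e\kappa)^{-(d-1)}$. (This is a weighted analogue of the count of zero-sum subsequences in Olson (1969).) On that event, the unmarked subsequence is admissible.

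Consequently, $(e\kappa)^{-(d-1)}Z$ is at most the total weight of all marked sequences whose unmarked subsequence is admissible. Fix such a subsequence $t_1,\ldots,t_j$. The marked terms fill $j+1$ gaps. By (3), the possible contents of one gap have total weight at most $\sum_{i\ge0}(1-\alpha)^i=1/\alpha$. Therefore

$$Z\le\frac{(e\kappa)^{d-1}}\alpha\sum_{(t_i)\text{ admissible}}\ \prod_i\frac{c_{t_i}}\alpha\le\frac{(e\kappa)^{d-1}}\alpha\sum_{(t_i)\text{ admissible}}\ \prod_ip_{t_i}e^{\kappa\mu t_i}.\qquad∎$$

For $U\subseteq S$, a start state $u\in U$, and a set of edges $E$, define

$$\Phi_P^\mu=\sum_{t\ge1}e^{\mu t}\zeta^t\ \mathbb P_P[s_1,\ldots,s_t\in U,\ (s_t,\sigma_t)\in E\mid s_1=u].$$

**Lemma A.5.** *Let $P,Q$ be compatible chains that differ only at the state $s$, and let $\kappa=\kappa_s$. For all $U,u,E$, all $\mu\ge0$ and all $d\ge1$,*

$$\Phi_Q^\mu\preceq_d\kappa(e\kappa)^{d-1}\,\Phi_P^{\kappa\mu}.$$

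*Proof.* The claim is immediate if $s\notin U$. Otherwise, let $q_t$ be the probability under $Q$ that the chain started at $s$ first returns to $s$ after exactly $t$ symbols, without having left $U$. Let $q_\infty$ be the remaining probability, and define $p$ in the same way from $P$. Given the first symbol, each of these events has the same probability under both chains. Hence $\alpha_sp\le q\le\beta_sp$, including at $\infty$.

Cut each string counted by $\Phi$ just before every symbol emitted from $s$. This gives

$$\Phi_Q^\mu=a_Q+b_Q\,\frac1{1-\tilde q}\,g_Q,\qquad\Phi_P^{\kappa\mu}=a_P+b_P\,\frac1{1-\tilde p}\,g_P.$$

Here $a$ counts the strings with no emission from $s$, $b$ counts the initial pieces up to the first arrival at $s$, and $g$ counts the final pieces. Each symbol carries the extra weight $e^\mu$ under $Q$ and $e^{\kappa\mu}$ under $P$.

The pieces in $a$ and $b$ contain no emission from $s$, and those in $g$ contain exactly one. Thus $a_Q\le a_P$, $b_Q\le b_P$ and $g_Q\le\beta_sg_P$ coefficientwise. The result follows from Lemma A.4. ∎

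### A.4 Proof of Lemma 4.2

Redirect every edge of $E$ to a new absorbing state, at which the two chains agree. In the new automaton, take $U=S$ and $u=s_0$. The probability of using an edge of $E$ within $T$ steps is then the sum of the coefficients of $\Phi^0$ up to degree $T$.

Replace the emission distributions of $P$ by those of $Q$, one state at a time. By Lemma A.5 with $\mu=0$ and $d=1$, the replacement at $s$ multiplies this probability by at most $\kappa_s$. ∎

### A.5 Proof of Theorem 4.3

Let $C_n=(e^3n^2)^n$. We first bound the probability that $Q$ remains in a set, in terms of the decay rate under $P$. The bound must carry no polynomial factor in $T$.

**Lemma A.6.** *Let $P,Q$ be compatible chains that differ only at $s$, with $\kappa=\kappa_s>1$. Suppose that $s,s_0\in U$, that $0\le\mu\le1$, and that $\rho(\mathbf P_U)\le e^{-\kappa\mu}$. Then $\rho(\mathbf Q_U)\le e^{-\mu}$, and*

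$$\mathbf Q_U^T(s_0,U)\le C_n\Bigl(\frac\kappa{\kappa-1}\Bigr)^{2n}e^{-\mu T}.$$

*Proof.* Both claims are trivial when $\mu=0$, so assume $\mu>0$. For $0\le\theta<\mu$ and $u\in U$, Lemma A.5 with $d=1$ and $E=S\times\Sigma$ gives

$$\sum_{t\ge1}e^{\theta t}\mathbf Q_U^{t-1}(u,U)\le\kappa\sum_{t\ge1}e^{\kappa\theta t}\mathbf P_U^{t-1}(u,U)<\infty.$$

Hence $\rho(\mathbf Q_U)\le e^{-\mu}$. The second claim is trivial when $\mu T<2$. Assume $\mu T\ge2$, and fix $\theta=\mu-1/T\in[\mu/2,\mu)$. For $W\subseteq U$, let $G_W^\theta=\sum_{t\ge0}e^{\theta t}\mathbf Q_W^t$. We compare $G_W^\theta$ with $G_W^0$.

*Diagonal entries.* Suppose that $\rho(\mathbf Q_W)\le e^{-\lambda}$ with $\lambda>\theta$. Let $\phi(y)=\sum_tf_te^{yt}$, where $f_t$ is the probability of first returning to $u$ at time $t$ without leaving $W$. For $y<\lambda$, the entry $G_W^y(u,u)=\sum_{j\ge0}\phi(y)^j$ is finite. Thus $\phi(y)<1$, and $\phi(\lambda)\le1$ by monotone convergence. Convexity gives $1-\phi(\theta)\ge(1-\theta/\lambda)(1-\phi(0))$, that is,

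$$G_W^\theta(u,u)\le\frac{G_W^0(u,u)}{1-\theta/\lambda}. \tag{4}$$

*Walks that avoid $s$.* Let $V=U\setminus\{s\}$. For $W\subseteq V$ we have $\mathbf Q_W=\mathbf P_W$. So (4) applies with $\lambda=\kappa\mu$, and its factor is at most $\kappa/(\kappa-1)$. For $v\ne u$, splitting at the last visit to $u$ gives

$$G_W^\theta(u,v)=G_W^\theta(u,u)\sum_{w\in W\setminus\{u\}}e^\theta\mathbf Q(u,w)\,G^\theta_{W\setminus\{u\}}(w,v).$$

Since $e^\theta\le e$, induction on $|W|$ yields the entrywise bound

$$G_V^\theta\le K\,G_V^0,\qquad K=\Bigl(\frac{e\kappa}{\kappa-1}\Bigr)^{n-1}.$$

*All walks in $U$.* Extend $G_V^\theta$ by zero in row and column $s$. Splitting at the first and last visits to $s$ gives

$$G_U^\theta(u,v)=G_V^\theta(u,v)+a^\theta(u)\,G_U^\theta(s,s)\,b^\theta(v),$$

where $a^\theta(s)=b^\theta(s)=1$ and, for $u,v\in V$,

$$a^\theta(u)=\sum_{w\in V}G_V^\theta(u,w)e^\theta\mathbf Q(w,s),\qquad b^\theta(v)=\sum_{w\in V}e^\theta\mathbf Q(s,w)G_V^\theta(w,v).$$

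We have $a^\theta\le eKa^0$ and $b^\theta\le eKb^0$. By (4) with $\lambda=\mu$, we also have $G_U^\theta(s,s)\le\mu T\,G_U^0(s,s)$. Hence $G_U^\theta\le e^2K^2\mu T\,G_U^0$.

*The exit time.* Let $\tau$ be the number of steps that $Q$ takes to leave $U$ from $s_0$. It is finite almost surely because $\rho(\mathbf Q_U)<1$. Thus $\sum_vG_U^0(s_0,v)\mathbf Q(v,S\setminus U)=1$, and

$$\mathbb Ee^{\theta\tau}=e^\theta\sum_{v\in U}G_U^\theta(s_0,v)\,\mathbf Q(v,S\setminus U)\le e^3K^2\mu T.$$

It follows that

$$\sum_{t\ge0}e^{\theta t}\mathbf Q_U^t(s_0,U)=\frac{\mathbb Ee^{\theta\tau}-1}{e^\theta-1}\le\frac{e^3K^2\mu T}{\theta}\le2e^3K^2T.$$

Lemma A.3, applied to $e^\theta\mathbf Q_U$, removes the factor $T$. Since $e^{\mu T}=e\cdot e^{\theta T}$, we obtain

$$e^{\mu T}\mathbf Q_U^T(s_0,U)\le4e^4nK^2=4ne^{2n+2}\Bigl(\frac\kappa{\kappa-1}\Bigr)^{2n-2}.$$

Finally, $4ne^{2n+2}\le C_n$ for $n\ge2$. ∎

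We now prove the theorem.

**Reduction to one state.** The case $J=0$ is trivial, and it suffices to prove the case $J=1$. Indeed, change the $J$ states one after another, and let $x_0,\ldots,x_J$ be the successive probabilities of ending in $A$. If $x_i\le D_nx_{i-1}^{1/\kappa_i}$ for each $i$, then induction and $D_n\ge1$ give $x_J\le D_n^Jx_0^{1/\Gamma}$.

So let the chains differ only at $s$, with $\kappa=\kappa_s>1$, and put $b=P_{T+1}(A)$. For each $U\subseteq S$ containing $s_0$, let

$$a_U=Q\bigl(\{s_1,\ldots,s_{T+1}\}=U\text{ and }s_{T+1}\in A\bigr).$$

We will show that

$$a_U\le4^nC_n\,b^{1/\kappa}. \tag{5}$$

Summing over $U$ then proves the theorem, because $8^nC_n=(8e^3n^2)^n\le D_n$.

If $s\notin U$, the strings in question have the same probability under both chains, so $a_U\le b$ and (5) holds. Suppose that $s\in U$. Let $\mu$ be the largest number in $[0,1]$ with $\rho(\mathbf P_U)\le e^{-\kappa\mu}$. Lemma A.6 gives

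$$a_U\le C_n\Bigl(\frac\kappa{\kappa-1}\Bigr)^{2n}e^{-\mu T}. \tag{6}$$

We claim that also

$$a_U\le C_n\,\kappa^{2n}\,e^{(\kappa-1)\mu T}\,b. \tag{7}$$

If $\mu=1$, this follows from $Q(x)\le\kappa^TP(x)\le e^{(\kappa-1)T}P(x)$. Otherwise $\rho(\mathbf P_U)=e^{-\kappa\mu}$. Take $z\in U$ and $d\le n$ from Lemma A.2 applied to $\mathbf P_U$.

Let $w_Q(t)$ be the probability under $Q$ that the states $s_1,\ldots,s_{t+1}$ all lie in $U$, include $z$, and end in $A$. Define $w_P(t)$ in the same way. Every string counted by $a_U$ visits $z$, so $a_U\le w_Q(T)$. Also $w_P(T)\le b$. In the next three steps, $\sum'$ runs over $0\le t\le T$ with $t\equiv T\pmod d$.

**Step 1: deleting a loop.** Lift $e^\mu\mathbf Q_U$ to the index set $U\times\mathbb Z_d\times\{0,1\}$, by recording the elapsed time modulo $d$ and whether $z$ has been visited. The powers of the lifted matrix have the same row sums as those of $e^\mu\mathbf Q_U$. Its spectral radius is therefore at most $1$, by Lemma A.6.

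Apply Lemma A.3 from the index $(s_0,0,\mathbf 1(s_0=z))$, and sum over the indices $(v,T\bmod d,1)$ with $v\in A\cap U$. This gives

$$e^{\mu T}w_Q(T)\le\frac{4nd}{T+1}\,{\sum}'e^{\mu t}w_Q(t).$$

**Step 2: changing the chain.** Splitting at the first visit to $z$ writes $\sum_tw_Q(t)e^{\mu t}\zeta^t$ as a product of two series.

- The first is $1$ if $s_0=z$. Otherwise it is $\Phi_Q^\mu$ for the set $U\setminus\{z\}$, the start $s_0$, and the edges into $z$.
- The second is $\mathbf 1(z\in A)+\Phi_Q^\mu$ for the set $U$, the start $z$, and the edges into $A\cap U$.

The same factorization holds for $P$ with $\kappa\mu$ in place of $\mu$. Applying Lemma A.5 to each factor gives

$${\sum}'e^{\mu t}w_Q(t)\le\kappa^2(e\kappa)^{2d-2}\,{\sum}'e^{\kappa\mu t}w_P(t).$$

**Step 3: inserting a loop.** Let $f_i$ be the probability under $P$ of first reaching $z$ after $i$ steps without leaving $U$. For $t\le T$,

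$$
\begin{aligned}
w_P(T)&=\sum_{i\le T}f_i\,\mathbf P_U^{T-i}(z,A\cap U)\\
&\ge\sum_{i\le t}f_i\,\mathbf P_U^{T-t}(z,z)\,\mathbf P_U^{t-i}(z,A\cap U)=\mathbf P_U^{T-t}(z,z)\,w_P(t).
\end{aligned}
$$

When $d$ divides $T-t$, Lemma A.2 therefore gives

$$e^{\kappa\mu t}w_P(t)\le(en^2)^{n-1}e^{\kappa\mu T}b.$$

The sum $\sum'$ has at most $T+1$ terms. Combining the three steps and using $d\le n$, we get

$$e^{\mu T}a_U\le4n^2\cdot\kappa^2(e\kappa)^{2n-2}\cdot(en^2)^{n-1}e^{\kappa\mu T}b=4e^{-3}C_n\kappa^{2n}e^{\kappa\mu T}b.$$

This proves (7).

**Eliminating the length.** Let $y=1/\kappa$. Multiply (7) raised to the power $y$ by (6) raised to the power $1-y$. Since $(\kappa-1)y=1-y$, the factors involving $T$ cancel, and

$$a_U\le C_n\bigl(y^{-y}(1-y)^{-(1-y)}\bigr)^{2n}b^y\le4^nC_n\,b^{1/\kappa}.$$

The last step uses that the binary entropy is at most $\log2$. This is (5). ∎

### A.6 Proofs of Theorems 4.4 and 4.5 and Corollary 4.6

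By Lemma 4.1, $L_Q(\hat f)\le L_R(\hat f)+T\epsilon(R,Q)/2$. For the two theorems it remains to bound $L_R(\hat f)$.

*Theorem 4.4.* Form the product of $M$ and the automaton computing $\hat f$. Both $P$ and $R$ are edge Markov chains on this product, with emissions determined by the first coordinate. Each state of $M$ has $m$ copies, so the parameters $n,J,\Gamma$ become $nm,Jm,\Gamma^m$. Apply Theorem 4.3 to the set of pairs whose labels disagree. ∎

*Theorem 4.5.* Let $E$ be the set of edges on which $\hat g$ is wrong, and $A$ the set of states on which $\hat h$ is wrong. A misclassified string must use an edge of $E$ or end in $A$. By Lemma 4.2 and Theorem 4.3,

$$L_R(\hat f)\le\Gamma\,P(x\text{ uses an edge of }E)+D_n^JP_{T+1}(A)^{1/\Gamma}.$$

The first probability is at most $\sum_tL_{P_t}(\hat g)$, and $P_{T+1}(A)=L_{P_{T+1}}(\hat h)$. ∎

*Corollary 4.6.* A test string is classified correctly unless it uses an edge that no training string used, or ends in a state in which no training string ended.

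Suppose that a training string uses a given edge with probability $p$. By Lemma 4.2, that edge contributes at most $\Gamma p(1-p)^k\le\Gamma/k$ to the expected loss.

Suppose that a training string ends in a given state with probability $p$. By Theorem 4.3, that state contributes at most $D_n^Jp^{1/\Gamma}e^{-kp}\le D_n^Jk^{-1/\Gamma}$. Here we used $y^ae^{-y}\le1$ for $y\ge0$ and $0<a\le1$.

Sum over edges and states. If $F$ is known, only the edges contribute. ∎

### A.7 Proof of Theorem 5.1

A *ladder of height $N$* is a chain on $\{1,\ldots,N+1\}$ that starts at $1$ and is absorbed at $N+1$. From $i\le N$ it advances to $i+1$ with probability $\theta_i$, and otherwise goes to $1$.

Fix $N$, and let $\vartheta=\prod_i\theta_i$. If all $\theta_i\to0$ and $T\vartheta\to c>0$, then

$$\mathbb P[\text{not absorbed within }T\text{ steps}]\to e^{-c}. \tag{8}$$

To see this, split the run into independent attempts starting from $1$. The number $X$ of attempts is geometric with parameter $\vartheta$. An attempt takes at most $N$ steps, and takes more than one step with probability at most $\theta_1$. So the absorption time satisfies $\tau\ge X$, and Wald's identity gives $\vartheta\,\mathbb E(\tau-X)\le N\theta_1\to0$. Thus $\vartheta\tau$, like $\vartheta X$, converges in law to a standard exponential variable.

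Let $S=\{1,\ldots,n\}$, with start state $1$ and $F=\{n\}$. At $i<n$, the symbol $1$ leads to $i+1$ and the symbol $0$ leads to $1$. The state $n$ is absorbing, and the chains agree there. For $i<n$, set

$$P(1\mid i)=\frac{\kappa_i\eta}{1+\kappa_i\eta},\qquad Q(1\mid i)=\frac\eta{1+\eta}.$$

The ratio at $i$ is exactly $\kappa_i$. Let $A=S\setminus\{n\}$, $c=\Gamma^{-1}\log(1/\ell)$ and $T=\lceil c\eta^{-(n-1)}\rceil$. As $\eta\to0$, (8) gives

$$P_{T+1}(A)\to\ell,\qquad Q_{T+1}(A)\to\ell^{1/\Gamma}.$$

*(a)* Take $\hat g=\delta$ and $\hat h\equiv1$. The two losses are the two probabilities just computed.

*(b)* Exchange $P$ and $Q$, and take $T=n-1$. Let $\hat h$ be exact, and let $\hat g$ equal $\delta$ except that $\hat g(n-1,1)=1$. Only the string $1^{n-1}$ uses this edge. It does so once and is misclassified. The ratio of its test and training probabilities tends to $\Gamma$ as $\eta\to0$.

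*(c)* We use Le Cam's two-point method. Take $\ell=1/k$, and consider the targets $F=\{n\}$ and $F=S$. No training string ends in $A$ with probability tending to $(1-1/k)^k\ge1/4$. On this event both targets produce the same data, including the state sequences.

The targets disagree on every string that ends in $A$. The two expected test losses therefore sum to at least $(1/4-o(1))k^{-1/\Gamma}$. For small $\eta$, one of them is at least $k^{-1/\Gamma}/9$. ∎

**The constant in Theorem 4.3.** Let $N$ be even. Take a directed cycle on $n=N+1$ states, and add an edge at $s_0$ that skips one state. Let this edge have probability $1/2$ under $Q$ and $1/3$ under $P$, so that $J=1$ and $\Gamma=2$.

The chain is at $s_0$ after $T=N^2+N/2$ steps exactly when it has completed $N/2$ tours of length $N$ and $N/2$ tours of length $N+1$. Hence

$$Q_{T+1}(s_0)=\binom N{N/2}2^{-N}\ge\frac1n,\qquad P_{T+1}(s_0)=(8/9)^{N/2}\,Q_{T+1}(s_0).$$

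Any valid constant is therefore at least $(9/8)^{N/4}/\sqrt n$.

### A.8 Proof of Theorem 5.2

Let $\Sigma=\{0,1,2\}$ and $S=\{1,\ldots,n\}$, with start state $1$ and $F=\{n\}$. The symbol $0$ leads to state $1$. The other two symbols advance the state cyclically.

A state $i<n$ emits only $0$ and $1$, and the state $n$ emits only $0$ and $2$. At state $i$, the nonzero symbol has probability $\kappa_i\eta/(1+\kappa_i\eta)$ under $P$ and $\eta/(1+\eta)$ under $Q$.

The classifier has states $0,\ldots,m-1$ and starts at $0$. The state $m-1$ is absorbing and is its only rejecting state. At every other state, the symbol $0$ resets it to $0$, the symbol $1$ does nothing, and the symbol $2$ increases it by one.

Until the classifier is absorbed, the pair of states follows a ladder of height $N=n(m-1)$, in which each state of the target appears $m-1$ times. The product of the advance probabilities is asymptotic to $\Gamma^{m-1}\eta^N$ under $P$, and to $\eta^N$ under $Q$.

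The target accepts only strings whose last symbol is $1$, an event of probability $O(\eta)$ under both chains. Each loss is therefore within $O(\eta)$ of the probability of not being absorbed. Take $T=\lceil\Gamma^{-(m-1)}\eta^{-N}\log(1/\ell)\rceil$, let $\eta\to0$, and apply (8). ∎

### A.9 Proof of Theorem 5.3

Let $H=\lceil\epsilon^{-1}\log T\rceil$ and $\Sigma=\{0,1,+,-\}$. A state $(c,b)$ consists of a counter $c\in\{0,\ldots,H-1\}$ and a bit $b$. The start state is $(0,0)$. For $i\in\{0,1\}$, the automaton $M_i$ acts as follows.

- The symbol $0$ flips the bit, and the symbol $1$ does nothing.
- The symbol $-$ decreases the counter, unless it is zero.
- The symbol $+$ increases the counter if $c<H-1$. If $c=H-1$, it causes an *overflow* and leads to $(0,i)$.

The automaton $M_i$ accepts when $b\ne i$. If a string has an overflow, both automata accept it exactly when an odd number of zeros follow its last overflow. If it has none, they give opposite labels.

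Both sources give probability $1/4$ to each of $0$ and $1$, and

$$P(\pm)=\frac{1\pm\epsilon}4,\qquad Q(\pm)=\frac{1\mp\epsilon}4.$$

*(a)* Under $P$, let $h_c$ be the expected time for the counter to pass from $c$ to $c+1$ modulo $H$. Then $P(+)h_0=1$, and $P(+)h_c=1+P(-)h_{c-1}$ for $c\ge1$. By induction, $h_c\le2/\epsilon$.

Every counter value is thus reached from every other in expected time at most $2H/\epsilon$. Let $W=\lceil4H/\epsilon\rceil\le3n/\epsilon$. By Markov's inequality, each value is reached in fewer than $W$ steps with probability at least $1/2$.

Let $\nu_t$ be the law of the counter after $t$ symbols. It follows that, for each $c$, some $t\in[T-W,T-1]$ has $\nu_t(c)\ge1/(2W)$.

The transition matrix of the counter has the form $(I+K)/2$ with $K$ stochastic. So $\nu_t$ is a mixture of the laws $K^j(0,\cdot)$ with $j\sim\mathrm{Bin}(t,1/2)$. By unimodality of the binomial distribution,

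$$|\nu_{t+1}(c)-\nu_t(c)|\le\max_j\binom tj2^{-t}\le t^{-1/2}.$$

For fixed $\epsilon$ we have $W=O(\log T)$. Hence, for large $T$,

$$\min\{\nu_{T-2}(c),\nu_{T-1}(c)\}\ge\frac1{2W}-\frac W{\sqrt{T-W}}\ge\frac1{4W}.$$

From either state with counter $c$, one of the symbols $0$ and $1$ leads to any prescribed state $(c,b)$. Thus $P_T(s)$ and $P_{T+1}(s)$ are at least $1/(16W)$ for every state $s$, and $P_T(s,\sigma)\ge1/(128W)$ for every edge.

A union bound over the $4n$ edges and $n$ states shows that the learner misses some table entry with probability at most $5ne^{-k/(128W)}$. This proves (a).

*(b)* Let $Z$ be the number of plus symbols minus the number of minus symbols. A string without an overflow has $Z<H$, and $H\le\epsilon T/4$ for large $T$. Under $P$ we have $\mathbb EZ=\epsilon T/2$, so Hoeffding's inequality gives

$$P(\text{no overflow})\le e^{-\epsilon^2T/32}.$$

An overflow requires a substring in which the plus symbols outnumber the minus symbols by $H$. The gambler's ruin formula and a union bound over its starting position give

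$$Q(\text{overflow})\le T\Bigl(\frac{1-\epsilon}{1+\epsilon}\Bigr)^H\le Te^{-2\epsilon H}\le\frac1T.$$

If $k\le\frac1{10}e^{\epsilon^2T/32}$, then with probability at least $0.9$ every training string has an overflow. On this event the two targets produce the same labeled sample.

For any classifier, the test losses against $M_0$ and $M_1$ sum to at least $Q(\text{no overflow})\ge1-1/T$. One of the two expected losses is therefore at least $0.45(1-1/T)$, which is at least $0.4$ for large $T$. ∎
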